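# Small Improvements Make Every Monotone Concept Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity is among the weakest assumptions one can make about a classification task, and it is expensive: learning a monotone concept on $n$ uniformly distributed features takes $2^{\tilde\Theta(\sqrt n)}$ examples. We show that this barrier disappears when the data points are agents who can raise each feature by a small amount $r$. In the model of PAC learning with improvements of Attias et al., for any fixed small error and $n\ge 1/r^2$, the sample complexity of the class of *all* monotone concepts is
$$2^{\tilde\Theta(1/r)}\,\log n .$$
The upper bound extends to unknown, correlated distributions of bounded density, and its exponent is only polylogarithmic in the inverse error and the density bound. We also give an algorithm that, for fixed radius and error, runs in polynomial time, and in time $O(n\log n)$ under the uniform distribution.

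The conservative learners of earlier work cannot obtain this gain. Even for constant $r$, a learner that never risks a false positive needs $2^{\Omega(n)}$ examples, and a proper learner needs $2^{\Omega(\sqrt n)}$.

## 1 Introduction

Consider an employer who scores applicants on $n$ skills. The employer knows only that a higher score never makes an applicant less qualified. For $n=1$ this is the problem of learning a threshold. Attias, Blum, Naggita, Saless, Sharma and Walter [ABN+25] observed that it becomes easier when applicants can raise their score by $r$ after seeing the hiring rule, because a cutoff that is slightly too high then does no harm. They asked more generally when the ability to improve reduces the amount of data needed.

For large $n$, the main cost is the dimension. Without improvements, our employer needs $2^{\tilde\Theta(\sqrt n)}$ examples even when scores are independent and uniform. A small radius seems unlikely to help. A new applicant can reach or surpass a given past hire with only exponentially small probability, so the employer must accept points that the data do not certify. But then any false positive within an applicant's reach counts as an error.

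We show that a small radius nevertheless makes the dependence on $n$ logarithmic, and we determine, up to logarithmic factors in the exponent, how the agents' effort substitutes for the learner's data. For the uniform distribution on $[0,1]^n$, a fixed small error, and $n^{-1/2}\le r\le 1/24$, the picture is as follows.

| Agents | Learner | Examples |
|---|---|---|
| cannot move | unrestricted | $2^{\tilde\Theta(\sqrt n)}$ (known) |
| improve by $r$ | never risks a false positive | $2^{\Omega(n)}$ |
| improve by $r$ | proper | $2^{\Omega(\sqrt n)}$ |
| improve by $r$ | unrestricted | $2^{\tilde\Theta(1/r)}\log n$ |

Our contributions are the following.

- In Section 3, we neutralize adversarial tie-breaking by accepting only points of a randomly shifted grid. Each agent then has exactly one candidate destination.
- In Section 4, we prove our main theorem. Under every distribution of density at most $B$, and more generally, all monotone concepts can be learned to error $\epsilon$ from $\exp(O(r^{-1}\log^5\frac{B}{r\epsilon}))\log n$ examples. The key step shows that improvement creates a margin: all but an exponentially small fraction of the agents whose outcome matters become stable under noise.
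- In Section 5, we give an efficient learner whose sample size is also near-optimal for fixed $B$ and $\epsilon$.
- In Section 6, we prove a lower bound of $2^{\Omega(\min\{n,\ \log(1/\epsilon)/r\})}\log n$ for all learners, together with the bounds for proper and conservative learners.

**Related Work.** Learning with improvements [ABN+25] builds on strategic classification [HMPW16] and on incentives for genuine effort [KR19]. Attias et al. learn intersection-closed classes of finite VC dimension by the closure algorithm. Monotone concepts are intersection-closed but have infinite VC dimension for $n\ge2$. Sharma and Sun [SS25] characterize proper learnability for all improvement functions. They also learn arbitrary concepts with ball improvements by memorization, at the cost of a covering number that is exponential in $n$ on the cube. Later work treats online learning [AB26] and linear classifiers [SAR+26]. To our knowledge, no earlier result shows that a small radius reduces the dependence on $n$ for monotone concepts.

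The bounds without improvements are due to [BT96, BBL98, BCO+15] on the Boolean cube, and to [HY22, Bla24] on continuous product spaces. Monotone functions of small total influence are known to be efficiently learnable [OS07]. We assume nothing about the influence of the target.

Several of our tools have predecessors. Finding a level of small influence by the Margulis–Russo formula is standard, for example in [DF09]. Austin [Aus16] proved a related structural fact: sets that are $\ell_\infty$-separated in the solid cube can be approximately separated by juntas. Lemma 4.2 is a variant of the Fourier concentration theorem of Kelman, Kindler, Lifshitz, Minzer and Safra [KKL+20]. Its proof combines their random partitions with the mixed-norm method for Bohnenblust–Hille inequalities [DMP19]. Those inequalities were first used for learning from $O(\log n)$ examples in [EI22], and have recently been given polynomial constants by related partition arguments [Iva26, SV26]. Our learners use ideas from reliable learning [KKM12] and multicalibration [TTV09, HKRR18], and our lower bounds adapt Talagrand's random formulas [Tal96].

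## 2 Formal Setting: Monotone Concepts with Improvements

We use the model of [ABN+25] on $\mathcal X=\mathbb R^n$, $n\ge2$. All sets and functions are assumed measurable. An agent $x$ can move within a known set $\Delta(x)$. Given a hypothesis $h$, its *reaction set* is
$$\Delta_h(x)=\{x'\in\Delta(x):h(x')=1\}$$
if $h(x)=0$ and this set is nonempty, and is $\{x\}$ otherwise. Ties are broken against the learner:
$$\mathrm{Loss}(x;h,f^*)=\max_{x'\in\Delta_h(x)}\mathbb I[h(x')\ne f^*(x')],\qquad \mathrm{Loss}_{\mathcal D}(h,f^*)=\mathbb E_{x\sim\mathcal D}\,\mathrm{Loss}(x;h,f^*).$$
The learner receives i.i.d. examples $(x,f^*(x))$ with $x\sim\mathcal D$. It never observes the label of an agent who has moved.

Our improvement sets are the upward $\ell_\infty$ balls
$$\Delta_r(x)=x+[0,r]^n,\qquad 0<r\le1 .$$
The target is *monotone*: $x\le x'$ coordinatewise implies $f^*(x)\le f^*(x')$. Equivalently, no available move turns a positive agent into a negative one.

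**Definition 2.1.** A distribution $\mathcal D$ on $[0,1]^n$ is *$(\sigma,B)$-regular* if $\mathcal D\le B\mu$ for some product distribution $\mu$ on $[0,1]^n$ whose marginals have densities at least $\sigma$.

In particular, every distribution on $[0,1]^n$ with density at most $B$ is $(1,B)$-regular, whatever its correlations.

We say that a learner *has error $\epsilon$* if $\mathbb E\,\mathrm{Loss}_{\mathcal D}(h,f^*)\le\epsilon$ for every monotone $f^*$, where the expectation is over the sample and the learner's coins. Error $\epsilon\delta$ implies the $(\epsilon,\delta)$-PAC guarantee of [ABN+25], which in turn implies error $\epsilon+\delta$.

**Notation.** A function $G$ on a finite product probability space has the orthogonal Efron–Stein decomposition $G=\sum_{S\subseteq[n]}G^{=S}$. The component $G^{=S}$ depends only on the coordinates in $S$ and has mean zero in each of them. We have $\mathbb E\,\mathrm{Var}_iG=\sum_{S\ni i}\|G^{=S}\|_2^2$; see [O'D14, Chapter 8]. Let $\mathrm{osc}_iG$ be the maximum minus the minimum of $G$ as coordinate $i$ varies with the others fixed, and put
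$$V(G)=\sum_i\mathbb E\,\mathrm{osc}_iG .$$

## 3 Steering Agents with a Random Grid

Throughout Sections 3–5, fix a monotone $f^*$ and a $(\sigma,B)$-regular $\mathcal D$ with reference distribution $\mu$. Put $\lambda=\sigma r/4$. A subscript $\mu$ or $\mathcal D$ on a probability indicates the law of $x$.

### 3.1 One Destination per Agent

Let $m=\lceil2/r\rceil$ and define cut points $t_j=jr/2-(mr/2-1)/2$. They divide $[0,1]$ into $m$ cells $(t_{j-1},t_j)\cap[0,1]$, $j\in[m]$. Each cell has length at least $r/4$, hence mass at least $\lambda$ under every marginal of $\mu$. Almost surely no coordinate of $x$ is a cut point, and we write $a\in[m]^n$ for its vector of cells. For $y\in[m+1]^n$ put
$$t(y)=(t_{y_1},\dots,t_{y_n}),\qquad F(y)=f^*(t(y)).$$
Then $F$ is monotone and $f^*(x)\le F(a)$.

Let $z=a+b$, where $b$ is uniform on $\{0,1\}^n$ and independent of $x$. For $H:[m+1]^n\to\{0,1\}$ define
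$$\mathrm{err}_{\mathcal D}(H)=\mathbb P_{\mathcal D}[f^*(x)=1,\,H(z)=0]+\mathbb P_{\mathcal D}[H(z)=1,\,F(z)=0].$$

**Lemma 3.1.** Draw $e\in\{0,1\}^n$ uniformly. Let $h$ accept exactly the points $t(y)$ with $y\equiv e\pmod 2$ and $H(y)=1$. Then, under $\Delta_r$, we have $\mathbb E_e\,\mathrm{Loss}_{\mathcal D}(h,f^*)=\mathrm{err}_{\mathcal D}(H)$.

*Proof.* Almost surely $h(x)=0$, and $[x_i,x_i+r]$ contains exactly the cut points $t_{a_i}$ and $t_{a_i+1}$. Exactly one of these two indices has parity $e_i$. So the only candidate destination is $t(a+b)$, where $b\equiv e-a\pmod 2$ is uniform and independent of $x$. If $H(a+b)=1$, the agent moves there and is misclassified exactly when $F(a+b)=0$. Otherwise it stays, and is misclassified exactly when $f^*(x)=1$. ∎

It therefore suffices to find $H$ with small $\mathrm{err}_{\mathcal D}(H)$. The difficulty is that the labels $F(z)$ are not observed, and in high dimension the destinations lie far from all the training points.

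### 3.2 Improving Gradually

We interpolate between $a$ and $z$. Let $x\sim\mu$, and give each coordinate an independent uniform clock $c_i\in[0,1]$. The *state* $\xi$ has independent coordinates $\xi_i=(a_i,c_i)$. Define
$$y^s_i=a_i+\mathbb I[c_i\le s],\qquad A_s=\{\xi:F(y^s)=1\}.$$
Thus $y^0=a$ almost surely, we may take $z=y^{1/2}$, and $A_s$ increases with $s$.

Call coordinate $i$ *active at level $s$* if $j\mapsto F(y^s_{-i},j)$ is nonconstant on $[m+1]$. This depends only on $\xi_{-i}$. In that case there is a unique $j^*\in[m]$ such that the function is $0$ at $j^*$ and $1$ at $j^*+1$. Let $\xi^{i,s}$ be the state obtained by replacing $\xi_i$ with $(j^*,s)$.

We need the following localized Margulis–Russo formula.

**Lemma 3.2.** For every set of states $Z$ and all $s'<s''$,
$$\mathbb P_\mu[Z\cap(A_{s''}\setminus A_{s'})]\ \ge\ \lambda\int_{s'}^{s''}\sum_i\mathbb P_\mu[\,i\text{ active at }s,\ \xi^{i,s}\in Z\,]\,ds .$$

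*Proof.* On $A_{s''}\setminus A_{s'}$ there is almost surely exactly one $i$ whose clock switches $F(y^s)$ from $0$ to $1$. Given $c_i=s$, coordinate $i$ does so exactly when it is active at $s$ and $a_i=j^*$, in which case $\xi=\xi^{i,s}$. Given $\xi_{-i}$, the event $a_i=j^*$ has probability at least $\lambda$. Integrate over $s$ and sum over $i$. ∎

Taking $Z$ to be the whole space, we obtain a level $s_*\in[1/8,3/8]$ such that, under the law of $y^*:=y^{s_*}$,
$$V(F)=\sum_i\mathbb P_\mu[i\text{ active at }s_*]\le4/\lambda. \tag{1}$$
Fix this level; it is used only in the analysis. Each coordinate of $y^*$ takes each value in $[m+1]$ with probability at least $\lambda/8$.

### 3.3 From States to Destinations

We will construct rules that depend on the state, whereas $H$ sees only the destination. A *random decoder* $R$ is obtained by drawing $R_i(j)$ from the $\mu$-conditional law of $\xi_i$ given $z_i=j$, independently for all $i$ and $j$. It maps $z$ to the state $R(z)=(R_i(z_i))_i$.

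**Lemma 3.3.** Let $g$ be a Boolean function of the state, let $R^1,\dots,R^K$ be independent random decoders, and put $H(z)=\max_l g(R^l(z))$. With probabilities taken also over the decoders,
$$\mathbb P_\mu[g(\xi)=1,H(z)=0]\le\frac1K,\qquad \mathbb P_\mu[H(z)=1,F(z)=0]\le K\,\mathbb P_\mu[g(\xi)=1,F(z)=0].$$

*Proof.* Given $z$, the states $\xi,R^1(z),\dots,R^K(z)$ are i.i.d. The first claim follows from $\pi(1-\pi)^K\le1/K$ for $\pi\in[0,1]$. The second is a union bound. ∎

## 4 Near-tight Sample Complexity

**Theorem 4.1.** Let $r,\sigma\in(0,1]$, $B\ge1$, $\epsilon\in(0,1/2)$ and $\ell=\log_2\frac{B}{\sigma r\epsilon}$. There is a learner that has error $\epsilon$ with respect to $\Delta_r$ under every $(\sigma,B)$-regular distribution, and uses
$$\exp\!\Big(O\Big(\frac{\ell^5}{\sigma r}\Big)\Big)\log n$$
examples. The learner knows neither $\mathcal D$ nor $\mu$.

The proof shows that one small family of rules contains a good $H$ for every monotone target. The first ingredient is that a bound on $V$ forces the low-degree spectrum to be sparse.

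**Lemma 4.2.** Let $G$ be a $[0,1]$-valued function on a product of finite probability spaces, in each of which every outcome has probability at least $\lambda_0$. For an integer $d\ge1$, put $\theta=1/(512d)$ and $1/q=1/2+\theta$. Then
$$\Big(\sum_{|S|\le d}\|G^{=S}\|_2^q\Big)^{1/q}\le\big(4\lambda_0^{-1/4}\big)^{\log_2(128d)}\sqrt{1+V(G)} .$$

*Proof.* See Appendix A. ∎

We always apply this with $\lambda_0=\lambda/8$ and $V(G)\le4/\lambda$. Denote the resulting bound by $\Lambda\ge1$, so that $\log\Lambda=O(\log(2d)\log(1/\lambda))$.

### 4.1 Improvement Creates a Margin

By itself, (1) gives approximation of $F$ to squared error $\epsilon$ only at degree about $1/(\lambda\epsilon)$. This would put a power of $1/\epsilon$ in the exponent. However, we need to be correct only on agents who start positive or end negative. We show that these agents are far more stable than (1) suggests.

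Let $(X_\tau)_{\tau\ge0}$ be the Markov process on states in which each coordinate is independently resampled, at rate one, from its law under $\mu$.

**Lemma 4.3.** Let $k\ge1$ be an integer, $T=\lambda/(64k^2)$, and $\varphi(\xi)=\mathbb P[X_T\in A_{s_*}\mid X_0=\xi]$. Then
$$\mathbb P_\mu[F(a)=1,\ \varphi<3/4]\le2^{-k},\qquad \mathbb P_\mu[F(z)=0,\ \varphi>1/4]\le2^{-k}.$$

*Proof.* We construct a sequence of $k+1$ sets, the first containing the exceptional event, whose measures at least double at each step. Put $\beta_j=(1-j/k)/4$ for $0\le j\le k$.

*First inequality.* Let $\omega(\xi)$ be the probability that the process started at $\xi$ is outside $A_{s_*}$ at some time in $[0,T]$. Then $\omega\ge1-\varphi$. Running two copies with the same resampling times and values shows that $\omega$ is a nonincreasing function of $y^*$. Define
$$s_j=\frac j{8k},\qquad Z_j=\{\omega>\beta_j\},\qquad \pi_j=\mathbb P_\mu[A_{s_j}\cap Z_j].$$
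The probability to be bounded is at most $\pi_0$.

Fix $j<k$ and $s\in(s_j,s_{j+1})$, and note that $s<s_*$. Call a jump from $A_s\cap Z_{j+1}$ to the complement of $A_s$ a *crossing*. Start the process at any $\xi\in A_{s_j}\cap Z_j$, which is a subset of $A_s\cap Z_{j+1}$. To leave $A_{s_*}$, the process must leave $A_s\cap Z_{j+1}$. Its first exit from the latter set is either a crossing or a jump to a state with $\omega\le\beta_{j+1}$. The strong Markov property gives
$$\beta_j<\omega(\xi)\le\mathbb P[\text{a crossing occurs by time }T\mid X_0=\xi]+\beta_{j+1}.$$
So in the stationary process, the expected number of crossings by time $T$ is at least $\pi_j/(4k)$. Writing $\xi^{(i)}$ for $\xi$ with coordinate $i$ resampled, this says
$$\frac{\pi_j}{4k}\le T\sum_i\mathbb P_\mu[\xi\in A_s\cap Z_{j+1},\ \xi^{(i)}\notin A_s]. \tag{2}$$

In the $i$th event on the right, $i$ is active at $s$ and $y_i^*\ge y_i^s\ge j^*+1$. In the state $\xi^{i,s}$, the $i$th coordinate of $y^*$ equals $j^*+1$, because $s<s_*$. Since $\omega$ is nonincreasing, $\xi^{i,s}\in Z_{j+1}$. We may therefore integrate (2) over $s$ and apply Lemma 3.2:
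$$\frac{\pi_j}{32k^2}\le\frac T\lambda\,\mathbb P_\mu[Z_{j+1}\cap A_{s_{j+1}}]=\frac{\pi_{j+1}}{64k^2}.$$
Hence $\pi_{j+1}\ge2\pi_j$, and $\pi_0\le2^{-k}$.

*Second inequality.* Now let $\omega\ge\varphi$ be the probability of being inside $A_{s_*}$ at some time in $[0,T]$. This is nondecreasing in $y^*$. Put
$$s_j=\frac12-\frac j{8k},\qquad Z_j=\{\omega>\beta_j\},\qquad \pi_j=\mathbb P_\mu[Z_j\setminus A_{s_j}].$$
For $s\in(s_{j+1},s_j)$ we have $s>s_*$, and the same stopping argument gives
$$\frac{\pi_j}{4k}\le T\sum_i\mathbb P_\mu[\xi\in Z_{j+1}\setminus A_s,\ \xi^{(i)}\in A_s].$$
In the $i$th event, $i$ is active at $s$ and $y_i^*\le y_i^s\le j^*$. In the state $\xi^{i,s}$, the $i$th coordinate of $y^*$ equals $j^*$, because $s>s_*$. So again $\xi^{i,s}\in Z_{j+1}$. Since $Z_{j+1}\cap(A_{s_j}\setminus A_{s_{j+1}})$ has measure at most $\pi_{j+1}$, Lemma 3.2 gives $\pi_{j+1}\ge2\pi_j$ as before. ∎

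### 4.2 A Small Family That Serves Every Target

**Lemma 4.4.** Let $\gamma=\epsilon/12$. There is a finite family $\mathcal G$ of Boolean functions on $[m+1]^n$, depending only on $n,r,\sigma,B,\epsilon$, such that:

1. $\log|\mathcal G|\le\exp(O(\ell^5/\lambda))\log n$;
2. for every monotone $f^*$ and every $(\sigma,B)$-regular $\mathcal D$, some $H^*\in\mathcal G$ has $\mathrm{err}_{\mathcal D}(H^*)\le\gamma^2$.

*Proof.* Choose an even $k=O(\ell)$ with $67B\,2^{-k/2}\le\gamma^2$, and take $T$ from Lemma 4.3. Let $d=\lceil k/T\rceil=O(\ell^3/\lambda)$, and take the corresponding $\theta,q,\Lambda$ from Lemma 4.2. Define
$$\kappa=(2^{-k}\Lambda^{-2})^{1/(2\theta)},\qquad N=\lceil\kappa^{-2}\rceil,\qquad K=2^{k/2}.$$
Since $\log\Lambda=O(\ell^2)$, we have $\log N=O(\ell^5/\lambda)$.

A *sparse threshold* is a function $\mathbb I[P>1/2]$, where $P$ is a sum of $N$ real functions of at most $d$ coordinates each. Let $\mathcal G$ consist of all maxima of $K$ sparse thresholds.

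*Size.* There are at most $(n+1)^{dN}$ choices for the $N$ coordinate sets. Given these, $P$ lies in a linear space of dimension at most $N(m+1)^d$ that contains the constants, on an effective domain of at most $(m+1)^{dN}$ points. By Sauer's lemma, it yields at most $((m+1)^{dN}+1)^{N(m+1)^d}$ threshold functions. As $m\le1/\lambda$, the first claim follows.

*Approximation.* With the decomposition taken under the law of $y^*$, we have $\varphi=\sum_Se^{-T|S|}F^{=S}(y^*)$. Let $P$ retain the terms with $|S|\le d$ and $\|F^{=S}\|_2>\kappa$. There are at most $N$ of them. Since $2-q\ge2\theta$, Lemma 4.2 and (1) give
$$\|\varphi-P\|_2^2\le e^{-2Td}+\kappa^{2-q}\Lambda^q\le e^{-2k}+\kappa^{2\theta}\Lambda^2\le2\cdot2^{-k}.$$
Thus $|\varphi-P|\ge1/4$ with probability at most $32\cdot2^{-k}$. By Lemma 4.3, the function $g(\xi)=\mathbb I[P(y^*)>1/2]$ satisfies
$$\mathbb P_\mu[F(a)=1,g=0]\le33\cdot2^{-k},\qquad\mathbb P_\mu[g=1,F(z)=0]\le33\cdot2^{-k}.$$

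Apply Lemma 3.3 to $g$. Decoders act coordinatewise, so each $g\circ R^l$ is a sparse threshold of $z$, and $H\in\mathcal G$. Using $f^*(x)\le F(a)$ and $\mathcal D\le B\mu$,
$$\mathbb E\,\mathrm{err}_{\mathcal D}(H)\le B\big(33\cdot2^{-k}+1/K+33K2^{-k}\big)\le67B\,2^{-k/2}\le\gamma^2 .$$
Some choice of decoders achieves this bound. ∎

### 4.3 The Learner

The learner cannot tell which member of $\mathcal G$ has few false positives. It instead builds a rule that is nearly contained in every member with few false negatives.

*Proof of Theorem 4.1.* Replace each example $(x,f^*(x))$ by $(z,f^*(x))$, using a fresh $b$, and write $\hat{\mathbb P}$ for empirical frequencies. Let
$$\mathcal G_0=\{G\in\mathcal G:\hat{\mathbb P}[f^*(x)=1,G(z)=0]\le2\gamma^2\}.$$
Start with $H\equiv1$. While some $G\in\mathcal G_0$ has $\hat{\mathbb P}[H=1,G=0]>\gamma$, replace $H$ by $\min(H,G)$. There are fewer than $1/\gamma$ replacements. Publish $H$ as in Lemma 3.1.

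Consider all events $\{f^*(x)=1,G=0\}$ and $\{H'=1,G=0\}$, where $G\in\mathcal G$ and $H'$ is a minimum of at most $1/\gamma$ members of $\mathcal G$. By Hoeffding's inequality, $O(\gamma^{-5}(\log|\mathcal G|+\log\frac1\epsilon))$ examples ensure, with probability at least $1-\epsilon/2$, that all their frequencies are accurate to within $\gamma^2$.

In that case $H^*\in\mathcal G_0$, and
$$\mathbb P_{\mathcal D}[f^*(x)=1,H=0]\le\gamma^{-1}\cdot3\gamma^2=3\gamma,$$
$$\mathbb P_{\mathcal D}[H=1,F(z)=0]\le\mathbb P_{\mathcal D}[H=1,H^*=0]+\gamma^2\le\gamma+2\gamma^2\le3\gamma .$$
The expected loss is therefore at most $6\gamma+\epsilon/2=\epsilon$. ∎

## 5 Learning in Polynomial Time

The preceding learner searches a very large family. We now give an efficient alternative, counting real arithmetic at unit cost.

**Theorem 5.1.** Let $\mathcal D$ be an unknown distribution on $[0,1]^n$ with density at most $B$. Let $\epsilon\in(0,1/2)$ and $\ell=\log_2\frac B{r\epsilon}$. For some
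$$d=O\Big(\min\Big\{\frac{\log(B/\epsilon)}{r^2},\ \frac{(B/\epsilon)^6}{r}\Big\}\Big),$$
there is a learner with error $\epsilon$ with respect to $\Delta_r$ that uses $e^{O(d\ell^2)}\log n$ examples and time $e^{O(d\ell^2)}n^{O(d)}$. For the uniform distribution ($B=1$), the time is $e^{O(d\ell^2)}\,n\log n$.

*Proof.* Take $\mu$ uniform, so $\lambda=r/4$. Expectations and norms of functions of $a$ are under $\mu$. Put $K=\lceil8B/\epsilon\rceil$ and $\gamma=1/K$, and define
$$v(a)=\frac{\mathbb P_{\mathcal D}[x\text{ has cell vector }a,\ f^*(x)=1]}{B\,\mathbb P_\mu[x\text{ has cell vector }a]},\qquad \psi(a)=\mathbb P[F(y^*)=0\mid a].$$
Both take values in $[0,1]$. If $v(a)>0$ then $F(a)=1$, so $v\psi=0$ everywhere. We will fit a function $u$ that matches the low-order marginals of $v$, and deduce that $\mathbb E[u\psi]$ is small.

*Step 1: the spectrum of $\psi$.* The oscillation $\mathrm{osc}_i\psi$ is at most the probability, given $a_{-i}$, that $i$ is active at $s_*$. So $V(\psi)\le4/\lambda$ by (1). Since $\mathrm{Var}_i\psi\le\mathrm{osc}_i\psi/4$, the part of $\psi$ above degree $d$ satisfies $\|\psi^{>d}\|_2^2\le4/(rd)$.

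For a second bound, let $G:[m+1]\to\mathbb R$. Using Cauchy–Schwarz and $m\le3/r$,
$$\mathbb E\,\mathrm{Var}(G(y_i^*)\mid a_i)\ge s_*(1-s_*)\lambda\sum_{j=1}^m(G(j+1)-G(j))^2\ge\frac7{64}\cdot\frac\lambda m(\max G-\min G)^2\ge\frac{r^2}{32}\mathrm{Var}\,G(y_i^*).$$
So conditioning on $a_i$ multiplies the squared norm of a mean-zero function of $y_i^*$ by at most $1-r^2/32$. The tensor product of these conditional expectations maps $(1-F)^{=S}$ to $\psi^{=S}$. Hence $\|\psi^{>d}\|_2^2\le e^{-r^2d/32}$.

Choose $d$ as in the statement so that $\|\psi^{>d}\|_2\le\gamma^3/2$. Take $\theta,q,\Lambda$ from Lemma 4.2, define $\kappa$ by $\Lambda\kappa^{2\theta}=\gamma^3/2$, and put $\eta=\kappa^2/m^d$. Then $\eta\le\gamma$ and $\log(1/\eta)=O(d\ell^2)$.

*Step 2: fitting.* Start with $u\equiv0$. The *tests* are the functions $\pm\mathbb I[a_S=\alpha]$, for $|S|\le d$ and $\alpha\in[m]^S$, together with $\mathbb I[u\le\gamma]$.

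In each round, estimate $\mathbb E[(v-u)\chi]$ to within $\eta/4$ for every test $\chi$. We use fresh examples for $\mathbb E[v\chi]=\mathbb E_{\mathcal D}[f^*(x)\chi(a)]/B$, and self-generated uniform points for $\mathbb E[u\chi]$. If some estimate exceeds $3\eta/4$, replace $u$ by $u+\eta\chi/2$ clipped to $[0,1]$. Otherwise stop.

When the estimates are accurate, each update decreases $\|v-u\|_2^2$ by at least $\eta^2/4$. So we may cap the number of updates at $4/\eta^2$. By Hoeffding's inequality, $e^{O(d\ell^2)}\log n$ examples make all estimates accurate with probability at least $1-\epsilon/4$. At termination, every test then has $\mathbb E[(v-u)\chi]\le\eta$. Storing $u$ as its list of updates gives the stated running time for general $B$.

*Step 3: correctness.* For $|S|\le d$, since $|u-v|\le1$,
$$\|(u-v)^{=S}\|_2^2\le\big\|\mathbb E[u-v\mid a_S]\big\|_1\le m^d\eta=\kappa^2. \tag{3}$$
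Let $1/q'=1/2-\theta$. By $v\psi=0$, Hölder's inequality and Lemma 4.2,
$$\mathbb E[u\psi]=\mathbb E[(u-v)\psi]\le\frac{\gamma^3}2+\Lambda\Big(\sum_{|S|\le d}\|(u-v)^{=S}\|_2^{q'}\Big)^{1/q'}\le\frac{\gamma^3}2+\Lambda\kappa^{1-2/q'}=\gamma^3 .$$
Put $g(a)=\mathbb I[u(a)>\gamma]$. Since $z\ge y^*$, we get $\mathbb P_\mu[g=1,F(z)=0]\le\mathbb E[g\psi]\le\gamma^2$. The last test gives
$$\mathbb P_{\mathcal D}[f^*(x)=1,g=0]=B\,\mathbb E[v\,\mathbb I[u\le\gamma]]\le B(\gamma+\eta)\le2B\gamma .$$
Because $\mu$ is known, the learner can draw the $K$ decoders of Lemma 3.3 itself. The resulting $H$ has
$$\mathbb E\,\mathrm{err}_{\mathcal D}(H)\le2B\gamma+B/K+BK\gamma^2=4B\gamma\le\epsilon/2 .$$
We publish it as in Lemma 3.1.

*Step 4: near-linear time.* If $B=1$, then $v(a)=\mathbb P[f^*(x)=1\mid a]$ is monotone. Therefore
$$\delta_i:=\mathbb E\,\mathrm{osc}_iv=\mathbb P[f^*(x)=1\mid a_i=m]-\mathbb P[f^*(x)=1\mid a_i=1].$$
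Estimate every $\delta_i$ to within $\kappa^2/4$, with total failure probability at most $\epsilon/4$. This takes $e^{O(d\ell^2)}\log n$ examples and time $O(n)$ per example. Let $J$ be the set of coordinates whose estimate is at least $3\kappa^2/4$.

Since $\|v^{=\{i\}}\|_2^2\ge\lambda\delta_i^2/2$, we have $|J|\le8/(\lambda\kappa^4)$. Run Step 2 using only sets $S\subseteq J$, so that $u$ depends only on $J$. If $S$ contains some $i\notin J$, then $\|(u-v)^{=S}\|_2^2=\|v^{=S}\|_2^2\le\delta_i\le\kappa^2$. So the conclusion of (3) still holds for all $|S|\le d$, and Step 3 applies. ∎

## 6 Lower Bounds

In this section $\mathcal D$ is uniform on $[0,1]^n$, and $\mathbf 1$ is the all-ones vector. A *clause* is a set $C\subseteq[n]$. A point *violates* $C$ if $x_i<1/2$ for all $i\in C$, and *satisfies* it otherwise.

### 6.1 The Exponent $1/r$ and the Factor $\log n$ Are Necessary

The next bound holds for any improvement sets of radius $r$, including symmetric balls. Its proof also applies when ties are broken in the learner's favor.

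**Theorem 6.1.** Let $r\le1/24$, $n\ge1/r^2$ and $\epsilon\le10^{-6}$. Suppose that $x'\le x+r\mathbf 1$ whenever $x'\in\Delta(x)$. Then every learner with error $\epsilon$ needs more than $\frac14 2^w\log_2n$ examples, where
$$w=\Big\lfloor\min\Big\{\frac n{12},\ \frac{\ln(1/\epsilon)}{34r}\Big\}\Big\rfloor .$$

*Proof.* Call the first $n_1=\lfloor n/2\rfloor$ coordinates *address* coordinates, and the rest *hidden*. Note that $1\le w\le n_1/4$. Put
$$k_0=\lfloor n_1/2\rfloor,\qquad \pi=\binom{k_0}w\Big/\binom{n_1}w\le\frac12,\qquad N=\Big\lfloor\frac1{2\pi}\Big\rfloor\ge\frac1{4\pi}.$$
Independently draw uniform $w$-subsets $C_1,\dots,C_N$ of the address coordinates and uniform hidden coordinates $i_1,\dots,i_N$. The target is
$$f^*(x)=\bigwedge_{j=1}^N\big(x\text{ satisfies }C_j\ \text{ or }\ x_{i_j}\ge1/2\big).$$

Call a test point $x$ *good* if it violates exactly one $C_j$, and $x+r\mathbf 1$ violates that clause too. Let $k$ and $k'$ count its address coordinates below $1/2$ and below $1/2-r$. By symmetry, $k\le k_0$ with probability at least $1/2$. By Chebyshev's inequality, $k'\ge(1/2-3r)n_1$ except with probability $1/(16r^2n_1)\le1/4$.

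When both conditions hold, a random clause is violated by $x$ with probability at most $\pi$. It is violated by $x+r\mathbf 1$ with probability
$$\pi\prod_{l=0}^{w-1}\frac{k'-l}{k_0-l}\ge\pi(1-12r)^w\ge\pi e^{-17rw}.$$
Hence
$$\mathbb P[x\text{ is good}]\ge\tfrac14N\pi e^{-17rw}(1-\pi)^{N-1}\ge e^{-17rw}/32 .$$

Condition on the clauses and on the address coordinates of a good $x$, with violated clause $C_j$. Suppose there are at most $\frac142^w\log_2n$ examples. By Markov's inequality, with probability at least $1/2$, at most $\frac12\log_2n$ of them violate $C_j$. Condition also on such training points, on the learner's coins, and on all $i_l$ with $l\ne j$.

The training labels depend on $i_j$ only through the examples that violate $C_j$. So the possible values of $i_j$ fall into at most $\sqrt n$ classes, on each of which the learner outputs the same $h$. Pair up values within each class. All but a fraction $2/\sqrt n\le1/12$ of the values are paired.

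Consider a pair $\{i,i'\}$. With probability $1/2-r\ge11/24$, one of $x_i,x_{i'}$ is at least $1/2$ and the other is below $1/2-r$. Then $x$ is positive under one of the two targets, while under the other both $x$ and all of $\Delta(x)$ are negative. Whether or not $h$ ends up accepting the agent, it errs for one of the two targets.

The conditional expected loss is thus at least $\frac{11}{12}\cdot\frac{11}{48}>\frac15$. Overall, the expected loss is at least $e^{-17rw}/320\ge\sqrt\epsilon/320>\epsilon$. ∎

Combining this with Theorem 5.1 gives the tradeoff stated in the abstract.

**Corollary 6.2.** Fix $\epsilon\le10^{-6}$. For $r\le1/24$ and $n\ge1/r^2$, the sample complexity of learning monotone concepts to error $\epsilon$ with respect to $\Delta_r$ under the uniform distribution lies between
$$2^{\Omega(1/r)}\log n\qquad\text{and}\qquad 2^{O(r^{-1}\log^2(1/r))}\log n .$$

### 6.2 Proper and Conservative Learners

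**Theorem 6.3.** Let $r\le1/4$, $n\ge64$ and $w=\lfloor\sqrt n/8\rfloor$. A learner that always outputs a monotone hypothesis and has error $\epsilon<1/12$ with respect to $\Delta_r$ needs more than $2^w/8$ examples.

*Proof.* Suppose it uses at most $2^w/8$ examples. Let $f$ be the conjunction of $N=2^{w-1}$ independent uniform clauses $C_1,\dots,C_N$ of size $w$, and let $f_-$ omit $C_1$. Let $h$ and $h_-$ be the outputs for these two targets on the same training points and coins. Given the clauses, $h=h_-$ with probability at least $7/8$.

Condition the test point $x$ on violating $C_1$. Define $\tilde x_i=(1-2r)x_i$ for $i\in C_1$, and $\tilde x_i=x_i$ otherwise. The point $\tilde x+r\mathbf 1$ lies in $\Delta_r(x)$ and still violates $C_1$. So if $h$ accepts it, then $x$ incurs a loss, whether or not $h(x)=1$. Moreover, if $f_-(\tilde x)=1$, then $x\ge\tilde x$ violates no other clause. Summing over which clause is the only one violated, symmetry gives
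$$\epsilon\ge N2^{-w}\Big(\mathbb P[f_-(\tilde x)=1,\ h_-(\tilde x+r\mathbf 1)=1]-\tfrac18\Big). \tag{4}$$

The point $\tilde x$ is independent of $(f_-,h_-)$. For independent uniform clauses $C,C'$, the second moment of its density is
$$\mathbb E\,(1/2-r)^{-|C\cap C'|}\le\mathbb E\,4^{|C\cap C'|}\le\sum_j3^j\binom wj\Big(\frac wn\Big)^j\le e^{3/64}.$$
So its law is within total variation distance $\frac12\sqrt{e^{3/64}-1}<1/8$ of uniform.

For uniform $x$, we have $\mathbb P[f_-(x)=1]\ge1/2$. If $f_-(x)=1$ and $h_-(x+r\mathbf 1)=0$, then the monotone hypothesis $h_-$ rejects all of $\Delta_r(x)$, which is an error. Hence the probability in (4) is at least $1/2-\epsilon-1/8$. This gives $\epsilon\ge\frac12(\frac14-\epsilon)$, that is, $\epsilon\ge1/12$. ∎

**Remark 6.4.** Suppose a learner accepts only points that are positive under every monotone concept consistent with its sample. This includes the closure algorithm, the positive agreement region and memorization. Such a learner accepts only points that dominate an example. For $r\le1/4$, the point $x+r\mathbf 1$ dominates an independent uniform example with probability at most $(3/4)^n$. With $M$ examples, the expected loss on $f^*\equiv1$ is therefore at least $1-M(3/4)^n$.

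## 7 Discussion

When agents can improve every feature a little, monotonicity alone suffices for learning in high dimension. The exponent $\sqrt n$ is replaced by $1/r$, up to logarithmic factors, and this is optimal. The learner must accept points that its data do not certify, and it must use a non-monotone rule. Ours does so to control where agents go.

Some distributional assumption is necessary. The middle layer of $\{0,1\}^n$ is shattered by monotone functions of the bits $\mathbb I[x_i\ge1/2]$, and moves of size $r<1/2$ change none of these bits. Theorem 6.1 also shows that zero error requires $2^{\Omega(n)}$ examples for small constant $r$.

We leave three questions open. The first is the exact power of $\log(1/\epsilon)$ in the exponent. The second is whether an efficient learner can match Theorem 4.1 in all parameters at once. The third concerns the improvement sets. Our upper bounds use that $r$ is known and that agents only raise their features, and we do not know whether they survive for symmetric balls with adversarial tie-breaking.

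## Appendix A: Proof of Lemma 4.2

For $\rho\in[0,1]$, let $T_\rho G=\sum_S\rho^{|S|}G^{=S}$ be the noise operator, which is a Markov operator. We use the General Hypercontractivity Theorem [O'D14, Chapter 10]: on a product space as in the lemma, for $1<p<2$,
$$\|T_\rho G\|_2\le\|G\|_p\qquad\text{when }\rho=\sqrt{p-1}\,\lambda_0^{1/p-1/2}. \tag{5}$$

Say that $\mathcal P(d,\theta,L)$ holds if, with $1/q=1/2+\theta$, every $[0,1]$-valued $G$ on every such product space satisfies
$$\Big(\sum_{|S|\le d}\|G^{=S}\|_2^q\Big)^{1/q}\le L\sqrt{1+V(G)} .$$

**Base case.** We have $\|G^{=\{i\}}\|_2\le\mathbb E\,\mathrm{osc}_iG$. So the vector $(\|G^{=S}\|_2)_{|S|\le1}$ has $\ell_1$ norm at most $1+V(G)$ and $\ell_2$ norm at most $1$. Hölder's inequality gives $\mathcal P(1,1/4,1)$.

**Inductive step.** For $d\ge2$, let $d'$ be the largest integer strictly below $d/2+\sqrt{d/2}$. Split the coordinates uniformly at random into two sets $U$ and $W$. By Chebyshev's inequality, any fixed set of size at most $d$ has at most $d'$ elements on each side with probability at least $1/2$. In particular $d\le2d'$, and clearly $d'<d$. We claim that, when $d'\theta'\le1/4$,
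$$\mathcal P(d',\theta',L)\ \Longrightarrow\ \mathcal P\big(d,\ \theta'/2,\ 4\lambda_0^{-1/4}L\big). \tag{6}$$
The side condition is preserved, since $d\theta'/2\le d'\theta'$.

Put $1/p=1/2+\theta'$ and $1/q=1/2+\theta'/2$. Fix a split, and let $\alpha_{S,Q}=\|G^{=S\cup Q}\|_2$ for $S\subseteq U$ and $Q\subseteq W$ of size at most $d'$. Hölder's inequality in each index, followed by Minkowski's inequality, gives
$$\Big(\sum_{S,Q}\alpha_{S,Q}^q\Big)^{1/q}\le\Big(\sum_S\Big(\sum_Q\alpha_{S,Q}^2\Big)^{p/2}\Big)^{1/(2p)}\Big(\sum_Q\Big(\sum_S\alpha_{S,Q}^2\Big)^{p/2}\Big)^{1/(2p)}. \tag{7}$$

For an assignment $\zeta$ to $W$, let $G_\zeta$ be the restriction of $G$, and let $\Phi_S(\zeta)=(G_\zeta)^{=S}$. This is a Hilbert-space-valued function of $\zeta$ whose Efron–Stein components are the $G^{=S\cup Q}$. Write $|\cdot|$ for the Hilbert norm. Since $|T_\rho\Phi_S|\le T_\rho|\Phi_S|$ pointwise, (5) gives
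$$\Big(\sum_Q\alpha_{S,Q}^2\Big)^{1/2}\le\rho^{-d'}\big(\mathbb E_\zeta|T_\rho\Phi_S|^2\big)^{1/2}\le\rho^{-d'}\big(\mathbb E_\zeta\|(G_\zeta)^{=S}\|_2^p\big)^{1/p}.$$
For $\theta'\le1/4$ we have $1/(p-1)=(1+2\theta')/(1-2\theta')\le e^{5\theta'}$. Therefore
$$\rho^{-d'}\le e^{5d'\theta'/2}\lambda_0^{-d'\theta'}\le2\lambda_0^{-1/4}.$$

Now sum the $p$th powers over $S$ and apply the inductive hypothesis to each $G_\zeta$. By Jensen's inequality and $\mathbb E_\zeta V(G_\zeta)\le V(G)$,
$$\Big(\sum_S\Big(\sum_Q\alpha_{S,Q}^2\Big)^{p/2}\Big)^{1/p}\le2\lambda_0^{-1/4}L\,\big(\mathbb E_\zeta(1+V(G_\zeta))^{p/2}\big)^{1/p}\le2\lambda_0^{-1/4}L\sqrt{1+V(G)} .$$
The same bound holds with $U$ and $W$ exchanged, so it also bounds the left side of (7). Average the $q$th power of that left side over the split. Each set of size at most $d$ appears with probability at least $1/2$, so we lose a further factor of at most $2^{1/q}\le2$. This proves (6).

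**Number of steps.** We have $\sqrt{d'}\le\sqrt{d/2}+1/2$. After $j$ iterations of $d\mapsto d'$, the square root of the degree is therefore at most $2^{-j/2}\sqrt d+1.71$. Once $2^j\ge16d$, the degree is at most $3$, and at most two more steps ($3\to2\to1$) reach the base case.

So the number of steps is some $j_0\le\log_2(128d)$, and (6) yields
$$\mathcal P\big(d,\ 2^{-j_0}/4,\ (4\lambda_0^{-1/4})^{j_0}\big).$$
Finally, $2^{-j_0}/4\ge1/(512d)$, and decreasing $\theta$ can only decrease the $\ell_q$ norm. ∎
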